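\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Collisions and Universality along Curves of Generalized Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take two sufficiently close snapshots of a system of $N$ particles and consider their Wasserstein barycenters with one positive and one negative weight. On the real line, as the weights vary, these barycenters follow the sticky particle dynamics, so there are at most $N-1$ collision times. We show that the maximal number of collision times is $2^{\Theta(N)}$ in the plane and $2^{\Theta(N\log N)}$ in every fixed dimension $d\ge3$. The lower bounds are achieved by a single pair of particles in a system with equal masses. We also prove that, in a separable Hilbert space of dimension at least two, every narrowly continuous curve of probability measures on a compact interval of positive times is a uniform narrow limit of such curves of barycenters. This is false on the line, and it is false if the second moments are required to stay bounded.
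\end{abstract}

\section{Introduction and main results}

Tornabene, Veneroni and Savar\'e \cite{TVS} characterize the Wasserstein barycenters with signed weights on the real line by a projection formula. They deduce that a system of sticky particles is, at all later times, a barycenter of two of its early configurations. The barycenter in question exists and is unique in every separable Hilbert space \cite[Theorem 1.1]{TVS}, so the same rule defines an evolution in any dimension. In this paper we measure how far that evolution can be from a sticky one.

Let $H$ be a real separable Hilbert space. A \emph{system of $N$ particles} consists of masses $m_i>0$ with $\sum_i m_i=1$, distinct initial positions $y_1,\dots,y_N\in H$, and velocities $v_1,\dots,v_N\in H$. Set $\rho_s=\sum_i m_i\delta_{y_i+sv_i}$. For $0<s<t$, the functional considered in \cite[Section 1.1]{TVS} is
\begin{equation}\label{eq:E}
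 \mathcal E_{s,t}(\mu)=\Big(1-\frac ts\Big)W_2^2(\rho_0,\mu)+\frac ts\,W_2^2(\rho_s,\mu),\qquad \mu\in\P_2(H).
\end{equation}
We endow $H^N$ with the scalar product $\la x,x'\ra=\sum_i m_i\,x_i\cdot x_i'$, and we write $P_\K$ for the projection onto the cone of cyclically monotone configurations
\begin{equation}\label{eq:K}
 \K=\big\{x\in H^N:\ \exists f\in\R^N\ \ f_i+x_i\cdot(y_j-y_i)\le f_j\ \ \forall\, i,j\big\}.
\end{equation}
For small $s$, the minimizer of \eqref{eq:E} does not depend on $s$.

\begin{proposition}\label{prop:flow}
For every system there is $s_0>0$ such that, whenever $0<s\le s_0$ and $t>s$, the unique minimizer of $\mathcal E_{s,t}$ is
\begin{equation}\label{eq:flow}
 \mu_t=\sum_{i=1}^N m_i\delta_{x_i(t)},\qquad x(t)=P_\K(y+tv).
\end{equation}
\end{proposition}

We call $(\mu_t)_{t\geq0}$ the \emph{barycentric curve} of the system. A time $t>0$ is a \emph{collision time} of the pair $(i,j)$ if $x_i(t)=x_j(t)$, while $x_i\ne x_j$ throughout some interval $(t-\delta,t)$. Let $C_d(N)$ be the largest number of collision times, all pairs together, of a system of at most $N$ particles in $\R^d$.

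On the line, \eqref{eq:flow} is the formula for sticky particles \cite[Theorem 2.6]{NS}. Each collision lowers the number of clusters, and $C_1(N)=N-1$. Our first result gives the order of $\log C_d(N)$ in all the other dimensions.

\begin{theorem}\label{th:count}
There are absolute constants $c,C>0$ such that, for all sufficiently large $N$,
\begin{itemize}
\item[\rm(i)] $2^{cN}\le C_2(N)\le 2^{CN}$;
\item[\rm(ii)] $N^{cN}\le C_d(N)\le N^{2(d+1)N+2}$ for every $d\ge3$.
\end{itemize}
Both lower bounds hold for the collision times of a single pair of particles in a system with equal masses.
\end{theorem}

The second result shows that, in the narrow topology, barycentric curves obey no constraint at all. Let $d_{BL}$ be the bounded Lipschitz distance, which metrizes narrow convergence in $\P(H)$.

\begin{theorem}\label{th:dense}
Let $\dim H\ge2$, $0<t_0<t_1$, and $\eta>0$.
\begin{itemize}
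\item[\rm(i)] Let $\sigma:[t_0,t_1]\to(\P_2(H),W_2)$ be continuous, with every $\sigma_t$ of mean zero. There are systems of $N$ particles of equal mass, with $N$ arbitrarily large, such that
\[
 \sup_{t_0\le t\le t_1}W_2\Big(\frac1{N-4}\sum_{i=1}^{N-4}\delta_{x_i(t)},\ \sigma_t\Big)\le\eta .
\]
\item[\rm(ii)] Let $\sigma:[t_0,t_1]\to\P(H)$ be narrowly continuous. There is a system of particles of equal mass whose barycentric curve satisfies
\[
 \sup_{t_0\le t\le t_1}d_{BL}(\mu_t,\sigma_t)\le\eta .
\]
\end{itemize}
\end{theorem}

In Subsection \ref{ssec:sharp} we show that (ii) fails on the line. We also show that narrow convergence cannot be strengthened to narrow convergence with bounded second moments, which in $\R^d$ is the weak convergence used in \cite{TVS}. In particular, some particles must be discarded in (i).

Our examples involve very different scales and very large velocities. We make no claim about typical data.

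\subsection{Literature review and related problems}

\subsubsection*{Signed barycenters and metric extrapolation}
Problem \eqref{eq:E} is the metric extrapolation problem of Gallou\"et, Natale and Todeschi \cite{GNT1,GNT2}. Its convexity along generalized geodesics goes back to Matthes and Plazotta \cite{MP}. In \cite{GNT2} it is rewritten as a weak transport problem, related by a limiting procedure to the $H^1$ projection onto convex functions, and solved in some explicit cases. Proposition \ref{prop:flow} is an exact discrete counterpart of that relation, and its proof follows the same duality. More general signed weights are treated in \cite{TVS,JZ,GNT3}, and stability in \cite{KKN}. These works mainly concern the minimizer for given weights. We are not aware of an earlier superlinear lower bound on the number of collisions along an extrapolation curve, nor of a density result for such curves.

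\subsubsection*{Sticky particles}
For the one-dimensional theory see \cite{BG,NS}; the link with metric extrapolation was observed in \cite{GNT1} and made explicit in \cite{TVS}. In higher dimension, sticky solutions with countably many particles may fail to exist or to be unique \cite{BN}. Projections onto monotone maps are used to discretize gas dynamics in \cite{CSW}. For the different model of elastic balls in $\R^3$, exponentially many collisions were obtained by Burago and Ivanov \cite{BI}.

\subsubsection*{Parametric optimization and cable webs}
Exponentially long solution paths, in the tradition of the Klee--Minty cube \cite{KM}, are known for support vector machines \cite{GJM} and for the Lasso \cite{MY}. In those examples the dimension of the data grows with the size of the problem. Here the points lie in $\R^2$ or $\R^3$, the quadratic form is Euclidean, and the vector $y$ determines both the cone and the starting point of the line $y+tv$.

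We borrow three ideas. The first is to generate oscillations by iterating a sawtooth map, as in \cite{Tel}. The second is the familiar simulation of a circuit by a linear program with rapidly decreasing weights. The third is Maxwell's correspondence between convex piecewise affine functions and webs under tension; see \cite{BMMS} for the design of such webs. The work lies in realizing a circuit with linearly many particles of equal mass and, in dimension three, in letting $m$ gates with $m$ linear pieces each share the same $O(m)$ particles.

\subsection{Plan of the paper}
Section \ref{sec:setting} contains the proof of Proposition \ref{prop:flow}, and Section \ref{sec:upper} the upper bounds. In Section \ref{sec:machine} we build particle systems that evaluate a given circuit. We use them in Section \ref{sec:lower} for the lower bounds and in Section \ref{sec:dense} for Theorem \ref{th:dense}.

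\section{Setting and notation}\label{sec:setting}

\subsection{Polyhedral cones}
We write $|\cdot|$ for the norm of $H$ or of a Euclidean space, and $\|\cdot\|$ for that of $H^N$. Let $K$ be a cone defined by finitely many linear inequalities, with polar cone $K^\circ$. We use two standard facts.
\begin{itemize}
\item[(P1)] $x=P_K(z)$ if and only if $x\in K$, $z-x\in K^\circ$ and $\la z-x,x\ra=0$.
\item[(P2)] For each face of $K$, the points that project into its relative interior form a convex set, on which $P_K$ is linear. Hence $t\mapsto P_K(y+tv)$ is continuous and piecewise affine, with at most as many pieces as $K$ has faces.
\end{itemize}

By a \emph{cycle} we mean a cyclic permutation $\gamma$ of at least two of the indices, extended by the identity. Define $r^\gamma\in H^N$ by $m_ir^\gamma_i=y_{\gamma(i)}-y_i$. For all $x\in H^N$ and $f\in\R^N$,
\begin{equation}\label{eq:slack}
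 \la r^\gamma,x\ra=-\sum_i\big(f_{\gamma(i)}-f_i-x_i\cdot(y_{\gamma(i)}-y_i)\big).
\end{equation}
By Rockafellar's theorem on cyclically monotone sets \cite[Theorem 24.8]{Roc},
\[
 \K=\{x:\ \la r^\gamma,x\ra\le0\ \text{ for every cycle }\gamma\}.
\]
Thus $\K^\circ$ is generated by the $r^\gamma$. For $x\in\K$ the plan $\sum_im_i\delta_{(y_i,x_i)}$ is optimal.

The cone $\K$ does not change if the points $y_i$ are translated or dilated together. Multiplying $y$ and $v$ by a positive constant therefore multiplies $x(t)$ by that constant. If all $y_i,v_i$ lie in a closed subspace, the components of $x_i$ orthogonal to it are unconstrained in \eqref{eq:K}. So the trajectories stay in the subspace and can be computed there.

\subsection{Proof of Proposition \ref{prop:flow}}
Since the $y_i$ are distinct, $\la r^\gamma,y\ra=-\frac12\sum_i|y_{\gamma(i)}-y_i|^2<0$ for every cycle. Hence $y$ is interior to $\K$. By Carath\'eodory's theorem, each $r\in\K^\circ$ is a nonnegative combination $\sum c_\gamma r^\gamma$ of linearly independent generators. There are finitely many such families, so $\sum c_\gamma\le\Lambda\|r\|$ with $\Lambda$ independent of $r$. Choose $s_0>0$ such that $y+s_0v\in\K$ and $s_0\Lambda\|v\|\le\min_i m_i$.

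Let $0<s\le s_0$ and $t>s$. Put $x=x(t)$, $r=y+tv-x\in\K^\circ$, and $\theta=s/(t-s)$. Since $y+sv\in\K$, we have $\|r\|\le(t-s)\|v\|$, and so $\theta\sum c_\gamma\le\min_im_i$. Therefore
\[
 \pi_{ij}=m_i\mathbf 1_{i=j}+\theta\sum_\gamma c_\gamma\big(\mathbf 1_{\gamma(i)=j}-\mathbf 1_{i=j}\big)
\]
is nonnegative. Both its marginals are $(m_i)$, and $\sum_j\pi_{ij}y_j=m_i(y_i+\theta r_i)$.

Given $\mu\in\P_2(H)$, take random variables $(Z,I,J)$ such that $(I,J)$ has law $\pi$, the pair $(Z,y_I+sv_I)$ is an optimal coupling of $\mu$ and $\rho_s$, and $Z,J$ are independent given $I$. With $c_0=(1-\frac ts)\|y\|^2+\frac ts\|y+sv\|^2$, we get
\begin{align*}
 \mathcal E_{s,t}(\mu)&\ge \frac ts\,\E|Z-y_I-sv_I|^2-\frac1\theta\,\E|Z-y_J|^2\\
 &=\E|Z|^2-2\,\E[Z\cdot x_I]+c_0\ \ge\ W_2^2(\mu,\mu_t)-\|x\|^2+c_0 .
\end{align*}
On the other hand, $W_2(\rho_0,\mu_t)=\|x-y\|$ and $W_2(\rho_s,\mu_t)\le\|x-y-sv\|$. By (P1),
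\[
 \mathcal E_{s,t}(\mu_t)\le\|x\|^2-2\la x,y+tv\ra+c_0=-\|x\|^2+c_0 .
\]
Hence $\mathcal E_{s,t}(\mu)\ge\mathcal E_{s,t}(\mu_t)+W_2^2(\mu,\mu_t)$. \qed

\section{Proof of Theorem \ref{th:count}: upper bounds}\label{sec:upper}

Let $H=\R^d$, and let $\widehat\K\subset\R^{(d+1)N}$ be the cone of pairs $(x,f)$ satisfying the inequalities in \eqref{eq:K}. The \emph{pattern} of $(x,f)\in\widehat\K$ is the set of $(i,j)$ for which equality holds. Patterns are in bijection with the nonempty faces of $\widehat\K$. Since $\K$ is a linear image of $\widehat\K$, it has no more faces than $\widehat\K$.

If $x(\cdot)$ is affine on an interval $(t',t'']$, each pair has at most one collision time there. By (P2), the number of collision times is at most $N^2$ times the number of faces of $\K$.

A pattern is determined by the linear subspace on which its equalities hold. This subspace is defined by a list of $(d+1)N$ pairs $(i,j)$, repetitions allowed. So there are at most $N^{2(d+1)N}$ patterns, which proves the upper bound in (ii).

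Now let $d=2$. If the $y_i$ are collinear, $\K$ is defined by $N-1$ inequalities and has at most $2^{N-1}$ faces. Otherwise, fix $(x,f)\in\widehat\K$ and put $A_i(\xi)=f_i+x_i\cdot(\xi-y_i)$. Let $\varphi$ be the largest convex function on the convex hull of the $y_j$ with $\varphi(y_j)\le f_j$ for all $j$. Then $\varphi\ge\max_iA_i$, so $\varphi(y_j)=f_j$.

The function $\varphi$ induces a polygonal subdivision of the convex hull. The set $S_i=\{\varphi=A_i\}$ is a face of this subdivision containing $y_i$, and $(i,j)$ is in the pattern exactly when $y_j\in S_i$. Refine the subdivision to a triangulation with vertex set $\{y_1,\dots,y_N\}$. The pattern can be recovered from the following data.
\begin{itemize}
\item The triangulation. By \cite{ACNS}, a set of $N$ points in the plane carries at most $10^{13N}$ crossing-free straight-line graphs. (Triangulations remain crossing-free when the points are perturbed into general position.)
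\item The set of its edges that lie on edges of the subdivision. There are at most $2^{3N}$ choices, and they determine the subdivision.
\item For each $i$, a simplex of the triangulation that has $y_i$ as a vertex, lies in $S_i$, and has the dimension of $S_i$. Then $S_i$ is the smallest face containing it. The number of choices is at most $\prod_i(2\deg y_i+1)\le13^N$, since the average degree is less than $6$.
\end{itemize}
There are thus at most $(104\cdot10^{13})^N$ patterns, which proves the upper bound in (i). \qed

\section{Linkages, webs and circuits}\label{sec:machine}

In all the constructions the masses are equal and $H=\R^d$, $d\ge2$. Projections are then Euclidean, and in this section $\la\cdot,\cdot\ra$ is the Euclidean product on $(\R^d)^N$. We write $\xi=(\xi_1,\hat\xi)$ with $\hat\xi=(\xi_2,\dots,\xi_d)$, and $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis.

\subsection{Linkages}
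The first step is to confine the motion to a chosen face of $\K$.

\begin{definition}
A \emph{linkage} consists of distinct points $y_1,\dots,y_N$ and a finite set of \emph{bodies}. Each point $y_i$ has an \emph{owner} $b(i)$, and each body owns at least one point. Each body has a set of \emph{contacts} among the points, which contains those it owns and affinely spans $\R^d$. We draw an arc from each body to the owner of each of its contacts, and require the resulting directed graph to be strongly connected.

A \emph{state} is a family of affine functions $(A_b)$, one for each body, such that
\begin{equation}\label{eq:state}
 A_b(y_j)\le A_{b(j)}(y_j)\quad\forall\, b,j,\qquad\text{with equality if $y_j$ is a contact of $b$.}
\end{equation}
Its \emph{configuration} is $(\nabla A_{b(i)})_{i=1}^N$. We denote by $F$ the set of all configurations.
\end{definition}

\begin{lemma}\label{lem:face}
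The set $F$ is a face of $\K$. For all $v\in(\R^d)^N$ and $0<t_0<t_1$ there is $v'$ such that $P_\K(y+tv')=P_F(y+tv)$ for every $t\in[t_0,t_1]$.
\end{lemma}

\begin{proof}
Draw an arc $i\to j$ when $j\neq i$ and $y_j$ is a contact of $b(i)$. This graph is strongly connected, so each of its arcs lies on a cycle. Let $\nu\in\K^\circ$ be the sum of the $r^\gamma$ over the cycles of the graph.

Let $(x,f)$ satisfy \eqref{eq:K}. By \eqref{eq:slack}, $\la\nu,x\ra=0$ if and only if equality holds in \eqref{eq:K} on every arc. In that case the functions $f_i+x_i\cdot(\xi-y_i)$ with the same owner agree on its contacts, hence coincide, and they form a state. Conversely, a state gives such a pair $(x,f)$, with $f_i=A_{b(i)}(y_i)$. Thus $F=\K\cap\nu^\perp$ and $F^\circ=\K^\circ+\R\nu$.

The curve $r(t)=y+tv-P_F(y+tv)$, $t\in[t_0,t_1]$, is a polygonal path in $F^\circ$. For $M$ large, $r(t)+M\nu\in\K^\circ$ at its finitely many vertices, and so for all $t$. Set $v'=v+(M/t_0)\nu$. The vector $y+tv'-P_F(y+tv)$ then belongs to $\K^\circ$ and is orthogonal to $P_F(y+tv)$. We conclude by (P1).
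\end{proof}

\subsection{Webs}
Next we build a linkage whose states are governed by a given linear system. The data are a finite matrix $(a_{ek})$ with nonzero rows and with columns $k=1,\dots,n$, two distinct \emph{marked} columns, and \emph{tilts} $\theta_1,\dots,\theta_n\in\R^{d-1}$. The tilts are zero unless otherwise stated. Put
\[
 S_{ej}(w)=\sum_{k\le j}a_{ek}w_k,\qquad V=\{w\in\R^n:\ S_{en}(w)=0\ \ \forall e\}.
\]
We call the $w_k$ \emph{tensions}. A vector $w\in V$ is \emph{taut} if all $w_k$ and all $S_{ej}(w)$ are nonnegative. Let $I_e$ be the smallest interval of integers containing the support of row $e$. The \emph{size} of the data is $n+\sum_e\#I_e$.

Let $\Omega=\R\times[-h,h]^{d-1}$, choose distinct heights $h_e\in(0,h)$, and define
\[
 D_k(\xi)=\xi_1-k+\theta_k\cdot\hat\xi+\sum_ea_{ek}(\xi_2-h_e)^+,\qquad \varphi_w=\sum_kw_kD_k^+ .
\]
We fix $h>0$ so small that $|D_k-(\xi_1-k)|\le1/8$ on $\Omega$. Then $D_k-D_{k+1}\ge3/4$. The \emph{cables} $\{D_k=0\}$ divide $\Omega$ into closed \emph{gaps}, numbered $0,\dots,n$ from left to right. On gap $j$,
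\begin{equation}\label{eq:gap}
 \varphi_w=\sum_{k\le j}w_kD_k=\sum_{k\le j}w_k(\xi_1-k+\theta_k\cdot\hat\xi)+\sum_eS_{ej}(w)(\xi_2-h_e)^+ .
\end{equation}
Cut gap $j$ along $\{\xi_2=h_e\}$ whenever $j,j+1\in I_e$, and call the closed pieces \emph{cells}. If $w\in V$, then $S_{ej}(w)=0$ for all other $e$. So $\varphi_w$ agrees on each cell $b$ with an affine function $\varphi_{w,b}$. On the \emph{lowest} cell of gap $j$, the one that meets $\{\xi_2<0\}$,
\begin{equation}\label{eq:lowest}
 \nabla\varphi_{w,b}=\sum_{k\le j}w_k\,(1,\theta_k).
\end{equation}
The \emph{walls} are the cuts, together with the pieces into which cable $k$ is divided by the heights $h_e$ with $k\in I_e$. Each wall spans a hyperplane and separates two cells.

A \emph{web} is the following linkage, which depends on a small parameter $\e>0$.

\smallskip
\emph{Cells.} Every cell is a body and owns $d+1$ affinely independent interior points. For a lowest cell we take them in $\{\xi_2<0\}$. In the relative interior of each wall we choose $d$ affinely independent points. They are contacts of both adjacent cells, and are divided between these two owners so that each gets at least one.

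\smallskip
\emph{Levers.} There are four bodies called levers, one for each marked cable $k$ and each side $\{\xi_2=\pm h\}$ of $\Omega$. Let $\varrho=h\mp\xi_2$ be the distance to that side. The contacts of the lever are $d$ \emph{feet} and one \emph{pivot}. The feet are affinely independent points of the side with $|D_k|=1/4$, each owned by the cell containing it. The pivot has $D_k=0$, $\varrho=\e$, and fixed coordinates $\xi_3,\dots,\xi_d$. It is owned by the lever and is also a contact of a cell containing it.

\smallskip
\emph{Optional parts.} We may add \emph{extra points} in the interior of $\Omega$, each owned by a cell containing it. We may also add bodies called \emph{probes}. The contacts of a probe are $d+1$ new affinely independent points in the interior of $\Omega$. Each is also a contact of a cell containing it. The probe owns one of them, and the others are owned by those cells.

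\smallskip
Only the pivots depend on $\e$. We take $\e$ smaller than $h$, than every $h-h_e$, and than $h-|\xi_2|$ at all points other than feet and pivots. The requirements on a linkage are clearly met. Apart from the optional parts, the number of points is at most a constant depending on $d$ times the size.

For a lever or a probe $b$, let $\varphi_{w,b}$ be the affine function that equals $\varphi_w$ at the contacts of $b$. Consider a lever, and let $L,R$ be the cells to the left and right of its pivot. Near its side of $\Omega$ we have $\varphi_{w,R}-\varphi_{w,L}=w_kD_k$. Evaluating at the contacts gives
\begin{equation}\label{eq:lever}
 \varphi_{w,b}=\frac{\varphi_{w,L}+\varphi_{w,R}}2+\frac{w_k}8\Big(1-\frac\varrho\e\Big).
\end{equation}

\begin{lemma}\label{lem:web}
Consider the condition
\begin{equation}\label{eq:probe}
 \varphi_{w,b}(y_j)\le\varphi_w(y_j)\qquad\text{for every probe $b$ and every point $y_j$.}
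\end{equation}
\begin{itemize}
\item[\rm(i)] Every state has the form $A_b=A+\varphi_{w,b}$, where $A$ is affine and $w\in V$ satisfies $w\ge0$ and \eqref{eq:probe}.
\item[\rm(ii)] If $w$ is taut and satisfies \eqref{eq:probe}, then $(A+\varphi_{w,b})_b$ is a state for every affine $A$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The functions of two adjacent cells agree on the hyperplane spanned by their wall. Define $\Phi_j(\xi)=A_b(\xi)$, where $b$ is the cell of gap $j$ at height $\xi_2$. Then $\Phi_j$ is continuous on $\Omega$ and $\partial_1\Phi_j$ is constant. Put $w_k=\partial_1\Phi_k-\partial_1\Phi_{k-1}$.

Over the range of heights of a wall of cable $k$, the function $\Phi_k-\Phi_{k-1}$ is affine and vanishes where $D_k$ does. So it equals $w_kD_k$. It follows that $\Phi_j=\Phi_0+\sum_{k\le j}w_kD_k$. Gaps $0$ and $n$ are not cut, so $A:=\Phi_0$ and $\Phi_n$ are affine. By \eqref{eq:gap} this forces $w\in V$.

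We have shown that $A_b=A+\varphi_{w,b}$ for cells. The same follows for levers and probes, which are determined by their contacts. In particular $A_{b(j)}(y_j)=A(y_j)+\varphi_w(y_j)$, and \eqref{eq:state} gives \eqref{eq:probe}. Finally, apply \eqref{eq:state} to the lowest cell of gap $k$, at an interior point with $\xi_2<0$ owned by the lowest cell of gap $k-1$. There $w_kD_k\le0$ and $D_k<0$, so $w_k\ge0$.

(ii) Each $\varphi_{w,b}$ equals $\varphi_w$ at the contacts of $b$. We need $\varphi_{w,b}\le\varphi_w$ at all points, which for probes is assumed. Since $w\ge0$ and $D_1>\dots>D_n$, we have $\varphi_w=\max_j\sum_{k\le j}w_kD_k$ on $\Omega$. Each of these sums is convex by \eqref{eq:gap}. Hence $\varphi_w$ is convex, and $\varphi_{w,b}\le\varphi_w$ on $\Omega$ for every cell.

For a lever, \eqref{eq:lever} gives the inequality wherever $\varrho\ge\e$. The remaining points are feet on the same side, where $\varrho=0$ and $|D_k|\ge1/4$. At such a point
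\[
 \varphi_{w,b}\le\tfrac12(\varphi_{w,L}+\varphi_{w,R})+\tfrac12w_k|D_k|=\max\{\varphi_{w,L},\varphi_{w,R}\}\le\varphi_w. \qedhere
\]
\end{proof}

\begin{remark}[Padding]\label{rem:pad}
The condition on the partial sums is easy to arrange. Suppose that some cables, called \emph{posts}, have a common tension $\alpha$, imposed by the equations $w_k-w_{k'}=0$ for consecutive posts $k<k'$. The partial sums of these equations are $0$ or $\alpha$. To another equation $e$ we may add $M(w_k-w_{k'})$, where $k\le\min I_e$ and $k'>\max I_e$ are the nearest such posts. This leaves $V$ unchanged. It raises $S_{ej}$ by $M\alpha$ for $k\le j<k'$, and the other $S_{ej}$ vanish on $V$. Given a bounded subset of $V$ on which $\alpha>1/2$, the partial sums of the padded equation are therefore nonnegative on it for $M$ large.
\end{remark}

\subsection{Circuits}
A \emph{circuit} has an input $p=(\alpha,\beta)\in\R^2$, variables $z\in\R^q$, and \emph{gates}
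\[
 z_l\ge G_l(p,z_1,\dots,z_{l-1}),\qquad l=1,\dots,q,
\]
where each $G_l$ is a maximum of finitely many linear forms. We say that $(p,z)$ is \emph{feasible} if these inequalities hold. We write $z^*(p)$ for the vector that makes all of them equalities. The map $z^*$ is Lipschitz.

\begin{lemma}\label{lem:penalty}
There is a linear form $\ell$ such that $\ell(z)-\ell(z^*(p))\ge|z-z^*(p)|$ for every feasible $(p,z)$.
\end{lemma}

\begin{proof}
Let $L$ be a Lipschitz constant of all $G_l$ for the $1$-norm, and put $\Delta=z-z^*(p)$. Feasibility gives $\Delta_l\ge-L\sum_{j<l}|\Delta_j|$, and so $\Delta_l\ge|\Delta_l|-2L\sum_{j<l}|\Delta_j|$. Define $\ell_j=1+2L\sum_{l>j}\ell_l$ by backward induction. Then $\sum_l\ell_l\Delta_l\ge\sum_l|\Delta_l|$.
\end{proof}

\begin{definition}\label{def:impl}
A web \emph{implements} a circuit on an open set $U\subset\R^2$ if there is a linear isomorphism $(p,z)\mapsto w(p,z)$ from $\R^{2+q}$ onto $V$ such that, for all small $\e$:
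\begin{itemize}
\item[(a)] the marked cables have tensions $\alpha$ and $\beta$;
\item[(b)] if $w(p,z)$ is nonnegative and satisfies \eqref{eq:probe}, then $(p,z)$ is feasible;
\item[(c)] for $p\in U$, the vector $w(p,z^*(p))$ is taut and satisfies \eqref{eq:probe}.
\end{itemize}
\end{definition}

The levers amplify $\alpha$ and $\beta$ by a factor of order $1/\e$. We use this to let the four pivots move almost freely and drag all the other particles along.

\begin{proposition}\label{prop:drive}
Let $0<t_0<t_1$ and $p_0(t)=(1,1+t)$. Suppose that a web with $N$ points implements a circuit on an open set $U\supset p_0([t_0,t_1])$. For every $\eta>0$ there are $\e>0$ and a system of $N$ particles of equal mass such that, for $t\in[t_0,t_1]$,
\[
 x_i(t)=c(t)+\nabla\varphi_{w(t),b(i)},\qquad w(t)=w\big(p(t),z^*(p(t))\big),\qquad\sum_ix_i(t)=0 .
\]
Here $c(t)\in\R^d$ and $p(t)\in U$ are continuous, and $|p(t)-p_0(t)|\le\eta$.
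\end{proposition}

\begin{proof}
We may assume that $\eta\le1$ and that $U$ contains the closed $\eta$-neighborhood of $p_0([t_0,t_1])$. Let $\ell$ be given by Lemma \ref{lem:penalty}, and let $L$ be a Lipschitz constant of $\ell\circ z^*$. Fix $\kappa>0$ with $t_1\kappa L\le\eta/2$.

For $u=(c,p,z)\in\R^{d+2+q}$ define
\[
 (X^\e u)_i=c+8\e\,\nabla\varphi_{w(p,z),b(i)} .
\]
By \eqref{eq:lowest}, the linear map $X^\e$ is injective. By Lemma \ref{lem:web} and Definition \ref{def:impl}, $F=X^\e(\mathcal F^\e)$ for a closed convex cone $\mathcal F^\e$. All elements of $\mathcal F^\e$ have $(p,z)$ feasible, and $\mathcal F^\e$ contains $(c,p,z^*(p))$ whenever $p\in U$. By \eqref{eq:lever}, $X^\e\to X^0$ as $\e\to0$. Here $(X^0u)_i=c$, except at the pivots, where it equals $c\pm\alpha\mathbf e_2$ or $c\pm\beta\mathbf e_2$.

Let $y^\e$ be the points of the web, translated to have mean zero and divided by $h$. This changes neither $\K$ nor $F$. Since $X^\e$ is injective, we can choose $v^\e$ such that
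\[
 \la v^\e,X^\e u\ra=2\beta-\kappa\,\ell(z)\qquad\text{for all }u .
\]
Then $P_F(y^\e+tv^\e)$ is the image under $X^\e$ of the minimizer over $\mathcal F^\e$ of the strictly convex function
\[
 Q_t(u)=\tfrac12\la X^\e u,X^\e u\ra-\la y^\e+tv^\e,X^\e u\ra+|p_0(t)|^2 .
\]
In $y^0=\lim_{\e\to0}y^\e$, the heights of the two pivots of a marked cable differ by $2$. So $\la y^0,X^0u\ra=2\alpha+2\beta$, and
\begin{equation}\label{eq:Q}
 Q_t(u)=\frac N2|c|^2+|p-p_0(t)|^2+t\kappa\,\ell(z)+R^\e(u).
\end{equation}
The remainder $R^\e$ is a quadratic polynomial, independent of $t$, whose coefficients tend to $0$.

The compact sets
\[
 O_t=\{u:\ |c|\le1,\ |p-p_0(t)|\le\eta,\ |z-z^*(p)|\le1\}
\]
lie in a fixed ball. Take $\e$ so small that on this ball $R^\e$ has Lipschitz constant less than $t_0\kappa$ and oscillation less than $\eta^2/2$. Let $u$ minimize $Q_t$ over $O_t\cap\mathcal F^\e$. If $z\neq z^*(p)$, replacing $z$ by $z^*(p)$ keeps $u$ in this set and strictly lowers $Q_t$, by Lemma \ref{lem:penalty}. Hence $z=z^*(p)$. Comparing with $(0,p_0(t),z^*(p_0(t)))$ in \eqref{eq:Q} now gives
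\[
 \frac N2|c|^2+|p-p_0(t)|^2<t_1\kappa L\eta+\frac{\eta^2}2\le\eta^2 .
\]
Thus $u$ is interior to $O_t$. By convexity it minimizes $Q_t$ over all of $\mathcal F^\e$. It is continuous in $t$ because $P_F$ is continuous.

Taking $u=(c,0,0)$ in the definition of $v^\e$ shows that $\sum_iv_i^\e=0$. Since $F$ is invariant under common translations, $P_F(y^\e+tv^\e)$ has mean zero. To finish, apply Lemma \ref{lem:face} and multiply the initial positions and velocities by $1/(8\e)$.
\end{proof}

\section{Proof of Theorem \ref{th:count}: lower bounds}\label{sec:lower}

In this section $m\ge2$ is an integer, and
\[
 [t_0,t_1]=[1,5],\qquad U=(\tfrac12,2)\times(1,7),\qquad \eta=\tfrac1{10}.
\]
In Proposition \ref{prop:drive}, the ratio $\beta(t)/\alpha(t)$ then starts below $3$ and ends above $5$. It therefore takes any increasing finite sequence of values in $[3,5]$ at increasing times.

Consider two particles owned by the lowest cells on the two sides of an untilted cable $k$. By \eqref{eq:lowest}, their positions differ by $w_k(t)\mathbf e_1$. So if $t'<t''$ and $w_k(t')>0=w_k(t'')$, the pair has a collision time in $(t',t'']$.

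\subsection{The plane}
Put $z_0=\beta-4\alpha$ and consider the gates
\[
 z_l\ge2|z_{l-1}|-\alpha,\qquad l=1,\dots,m .
\]
We list the tensions $w(p,z)$ from left to right in blocks. Block $0$ is $(\alpha,\beta)$, and its cables are marked. For $1\le l\le m$, block $l$ is
\[
 \big(\alpha,\ \ z_l+\alpha-2z_{l-1},\ \ z_l+\alpha+2z_{l-1}\big).
\]
One last cable has tension $\alpha$.

For $l\ge1$, the three tensions of block $l$ are linear coordinates for $(\alpha,z_{l-1},z_l)$. Hence $w(p,z)$ is injective. Its image $V$ is defined by the equations between posts and, for each $l\geq1$, by one equation saying that blocks $l-1$ and $l$ give the same value of $z_{l-1}$. We pad the latter as in Remark \ref{rem:pad}, for the bounded set $\{w(p,z^*(p)):p\in U\}$. Each equation then has $\#I_e\le7$, so the size is $O(m)$.

We use no optional parts. The gates say exactly that the last two tensions in blocks $1,\dots,m$ are nonnegative. So the web implements the circuit on $U$, and Proposition \ref{prop:drive} gives a system of $O(m)$ particles.

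Let $T(\tau)=2|\tau|-1$. Along the motion $z_{m-1}=\alpha\,T^{m-1}(\beta/\alpha-4)$, and the middle cable of block $m$ has tension $2(|z_{m-1}|-z_{m-1})$. At $2^{m-1}+1$ equally spaced points of $[-1,1]$, the iterate $T^{m-1}$ takes the values $1,-1,1,\dots,-1,1$. The pair of particles separated by this cable therefore has at least $2^{m-2}$ collision times. Taking $m$ proportional to $N$ proves the lower bound in (i). \qed

\subsection{Dimension three}
It suffices to treat $d=3$. We replace the absolute value by a convex function with $m+1$ linear pieces. Its description is stored once, in $m+1$ collinear points, and is read by $2m$ probes placed around their line.

\subsubsection*{The circuit}
Define
\[
 G(\alpha,u)=\max_{0\le j\le m}\Big(ju-\frac{j(j+1)}2\,\alpha\Big),
\]
so that $G(1,u)=\sum_{j=1}^m(u-j)^+$. Comparing slopes shows that, for $0\le u\le m$,
\[
 T(u):=2m\big(2G(1,u+1)-2G(1,u+\tfrac12)-u\big)=2m\dist(u,\mathbb Z).
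\]
Thus $T$ maps each of the $2m$ intervals $[j/2,(j+1)/2]\subset[0,m]$ affinely onto $[0,m]$. The iterate $T^m$ takes the values $0,m,0,\dots,m,0$ at $(2m)^m+1$ equally spaced points of $[0,m]$.

Define linear forms in $(p,z)$ by $u_1=m(\beta-3\alpha)$ and, for $1\le l\le m$,
\begin{equation}\label{eq:rec}
 \omega_{2l-1}=u_l+\alpha,\qquad\omega_{2l}=u_l+\frac\alpha2,\qquad u_{l+1}=2m(2z_{2l-1}-2z_{2l}-u_l).
\end{equation}
The gates are
\[
 z_g\ge G(\alpha,\omega_g)\quad(1\le g\le2m),\qquad z_{2m+1}\ge\max\{0,u_{m+1}-\alpha\}.
\]
By homogeneity,
\begin{equation}\label{eq:out}
 z^*_{2m+1}(p)=\alpha\big(T^m(u_1/\alpha)-1\big)^+\qquad\text{for }p\in U.
\end{equation}

\subsubsection*{The cables}
After a translation in $\xi_1$, we may number the cables from $1-m$ to $12m+5$. Put $k_g=6g-2$. On the nonnegative integers define
\[
 \chi(k)=\begin{cases}-\omega_gk-z_g&\text{if }|k-k_g|\le1\text{ for some }1\le g\le2m,\\0&\text{otherwise.}\end{cases}
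\]
For a small $\delta>0$ to be chosen, set
\[
 w_k=\begin{cases}\delta\alpha&\text{if }1-m\le k\le0,\\
 \alpha+\delta\big(\chi(k+1)-2\chi(k)+\chi(k-1)\big)&\text{if }1\le k\le12m+1.\end{cases}
\]
The last four tensions are $\beta$, $z_{2m+1}$, $z_{2m+1}-u_{m+1}+\alpha$, and $\alpha$. The posts are the cables $1,7,\dots,12m+1$ and the last one. We mark cables $1$ and $12m+2$.

The tensions in the block $\{6g-5,\dots,6g\}$ are an injective linear function of $(\alpha,\omega_g,z_g)$. Hence $w(p,z)$ is injective, and its image $V$ is defined by:
\begin{itemize}
\item the equations between posts, the equations $w_k-w_{k+1}=0$ for $k<0$, and $w_0-\delta w_1=0$, whose partial sums are $0$, $\alpha$ or $\delta\alpha$;
\item three equations inside each block, saying that its tensions come from some $(\alpha,\omega_g,z_g)$;
\item the relations \eqref{eq:rec} for $\omega_g$, $g\ge2$, and the equation for $w_{12m+4}$, each involving a bounded number of consecutive cables;
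\item one equation of length $O(m)$, relating $\omega_1$ to $\alpha$ and $\beta$.
\end{itemize}
We pad the last three groups as in Remark \ref{rem:pad}. The size is $O(m)$, whatever the value of $\delta$.

Let $A_w=\sum_{k\le0}w_k(\xi_1-k)$ and $\lambda_k=k(k-1)/2$. On $\{\xi_2\le0\}$ the function $\varphi_w-A_w$ depends only on $\xi_1$. Since $\chi(0)=\chi(1)=0$, summing twice gives
\begin{equation}\label{eq:values}
 \varphi_w-A_w=\begin{cases}\delta\alpha\,j(j+1)/2&\text{if }\xi_1=-j,\ \ j=0,\dots,m,\\
 \alpha\lambda_k+\delta\chi(k)&\text{if }\xi_1=k,\ \ k=0,\dots,12m.\end{cases}
\end{equation}

\subsubsection*{The probes}
There are no tilts, so cells and walls are products with $[-h,h]$ in the variable $\xi_3$. We can therefore place all the non-optional points of the web in $\{\xi_3<-h/2\}$. Let $o=(-h/2,0)\in\R^2$, and add the extra points $(-j,o)$ for $0\le j\le m$.

Choose distinct unit vectors $n_1,\dots,n_{2m}\in\R^2$ of the form $(\sin\vartheta,\cos\vartheta)$ with $0<\vartheta<\arctan\frac14$. For a large $M$, put
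\[
 Z_g(\xi)=M\,n_g\cdot(\hat\xi-o).
\]
For a small $\tau>0$, the contacts of probe $g$ are
\[
 \Big(k,\ o+\frac{\lambda_kn_g}M\Big)\quad\text{for }|k-k_g|\le1,\qquad\text{and}\qquad\Big(k_g,\ o+\frac{\lambda_{k_g}n_g+\tau n_g^\perp}M\Big).
\]
They are affinely independent because $k\mapsto\lambda_k$ is strictly convex. For $M$ large they lie in the interior of $\Omega$, with $\xi_2<0$ and $\xi_3>-h/2$. The total number of points is $O(m)$.

At a contact of probe $g$ with $\xi_1=k$ we have $Z_g=\lambda_k>0$. Since $n_g\cdot n_{g'}<1$ for $g'\ne g$, we can fix $\tau$ and $\gamma>0$, independent of $\delta$, $h$ and $M$, so that at these contacts
\begin{equation}\label{eq:margin}
 Z_{g'}\le\lambda_k-\gamma\qquad\text{for all }g'\ne g .
\end{equation}
By \eqref{eq:values}, the affine function of probe $g$ is
\[
 \varphi_{w,g}=A_w+\alpha Z_g-\delta(\omega_g\xi_1+z_g).
\]
At the extra points $Z_g=0$, so there condition \eqref{eq:probe} reads
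\begin{equation}\label{eq:table}
 j\omega_g-z_g\le\frac{j(j+1)}2\,\alpha\quad(0\le j\le m),\qquad\text{that is,}\qquad z_g\ge G(\alpha,\omega_g).
\end{equation}
The last gate follows from $w\ge0$. This proves (b) of Definition \ref{def:impl}.

For (c), let $p\in U$ and $z=z^*(p)$. Then all $\omega_g$ and $z_g$ are bounded, and $\alpha>1/2$. We choose the remaining parameters in the following order.

First, take $\delta$ so small that $w\ge0$ and
\[
 \delta\big(|\omega_gk+z_g|+|\chi(k)|\big)\le\gamma/2\qquad\text{for all $g$ and }0\le k\le12m .
\]
By \eqref{eq:values} and \eqref{eq:margin}, condition \eqref{eq:probe} then holds at the contacts of all probes. It holds at the extra points by \eqref{eq:table}.

Second, choose the padding constants so that $w$ is taut. Then choose $h$ and the non-optional points.

Third, choose $M$. The non-optional points stay in a bounded set as $\e\to0$, and at each of them
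\[
 Z_g\le M\cos\vartheta\,\Big(\frac14\cdot\frac{3h}2-\frac h2\Big)\le-\frac{Mh}{16}.
\]
For $M$ large, \eqref{eq:probe} holds at these points as well. Hence the web implements the circuit on $U$.

\subsubsection*{Conclusion}
Apply Proposition \ref{prop:drive}. By \eqref{eq:out}, the pair of particles separated by the cable of tension $z_{2m+1}$ has at least $(2m)^m/2$ collision times. The system has $O(m)$ particles, so the lower bound in (ii) follows. \qed

\section{Proof of Theorem \ref{th:dense}}\label{sec:dense}

By \eqref{eq:lowest}, particles owned by successive lowest cells are ordered by their first coordinate. We begin by showing that this is no obstruction at the level of measures.

\begin{lemma}\label{lem:sort}
Let $\sigma$ be as in Theorem \ref{th:dense}(i), and let $\eta>0$. There are a subspace $\R^d\subset H$ with $d\ge2$ and a continuous piecewise affine path $(\zeta_1,\dots,\zeta_m):[t_0,t_1]\to(\R^d)^m$ such that, for every $t$, the first coordinates of $\zeta_1(t),\dots,\zeta_m(t)$ are strictly increasing and
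\[
 \sum_j\zeta_j(t)=0,\qquad W_2\Big(\frac1m\sum_j\delta_{\zeta_j(t)},\sigma_t\Big)\le16\eta .
\]
\end{lemma}

\begin{proof}
Divide $[t_0,t_1]$ into finitely many intervals on which $\sigma$ oscillates by at most $\eta$. At each node, approximate $\sigma_t$ within $\eta$ by the empirical measure of $m$ points. All these points lie in an open ball, of radius $B$, of a finite-dimensional subspace. By repeating points we may take $m$ common to all nodes and so large that $2B\sqrt{2/m}\le\eta$. Join consecutive nodes by optimal matchings and interpolate linearly. The error in $W_2$ is at most $5\eta$.

Perturb the points at the nodes generically, by at most $\eta$ and within the ball. Then the first coordinates are distinct except at finitely many interior times, at each of which exactly one pair coincides. Relabel the points at each time by increasing first coordinate. The first coordinates remain continuous. At an exceptional time, only the other coordinates of two points can jump.

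On short disjoint intervals around the exceptional times, replace those coordinates by their affine interpolation. At any time this moves at most two points, by at most $2B$ each. The error is now at most $7\eta$. Add $(j\eta/m)\mathbf e_1$ to the $j$-th point, which makes the order strict and the error at most $8\eta$. Finally subtract the mean, whose norm is at most $8\eta$ because $\sigma_t$ has mean zero.
\end{proof}

\subsection{Proof of Theorem \ref{th:dense}-(i)}
It suffices to approximate the empirical measures of a path $\zeta$ given by Lemma \ref{lem:sort}. Extend $\zeta$ to $\R$ by constants, and let $\tau_1,\dots,\tau_q$ be its break points, including $t_0$ and $t_1$. We use the gates
\[
 z_l\ge\max\{0,\ \beta-(1+\tau_l)\alpha\},\qquad l=1,\dots,q .
\]
Let $U$ be a bounded open neighborhood of $p_0([t_0,t_1])$ on which $\alpha>1/2$ and $\beta>0$. For $p\in U$ put $\tau(p)=\beta/\alpha-1$, so that $z_l^*(p)=\alpha(\tau(p)-\tau_l)^+$.

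The increments $\zeta_{j+1}(\tau)-\zeta_j(\tau)$ lie in a compact subset of $\{\xi_1>0\}$. If $\theta^1,\dots,\theta^d$ are the vertices of a large enough simplex in $\R^{d-1}$, then
\[
 \zeta_{j+1}(\tau)-\zeta_j(\tau)=\sum_{r=1}^du_{jr}(\tau)\,(1,\theta^r)\qquad\text{with }u_{jr}\ge0 .
\]
Each $u_{jr}$ is a linear combination of $1$ and of the functions $(\tau-\tau_l)^+$. So there are linear forms $\Lambda_{jr}$ with $\Lambda_{jr}(\alpha,z^*(p))=\alpha\,u_{jr}(\tau(p))$.

We list the tensions as follows. First come the marked cables $\alpha,\beta$. Next come $z_l$ and $z_l-\beta+(1+\tau_l)\alpha$ for all $l$. Then come the $\Lambda_{jr}(\alpha,z)$ in lexicographic order, with tilts $\theta^r$. The last cable has tension $\alpha$. Describe the image $V$ by the equation between the two outer posts and by equations not involving the last cable, and pad the latter. With no probes, the web implements the circuit on $U$.

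By \eqref{eq:lowest}, there are lowest cells $b_1,\dots,b_m$ such that, for $w=w(p,z^*(p))$ and $p\in U$,
\[
 \nabla\varphi_{w,b_j}-\nabla\varphi_{w,b_1}=\alpha\big(\zeta_j(\tau(p))-\zeta_1(\tau(p))\big).
\]
Add $R$ extra points owned by each $b_j$. The web now has $N=mR+N_0$ points, with $N_0$ independent of $R$. Apply Proposition \ref{prop:drive} with accuracy $1/R$. For a suitable $c'(t)$, the $R$ extra particles of $b_j$ are at
\[
 c'(t)+\alpha(t)\,\zeta_j\big(\tau(p(t))\big).
\]

The gradients $\nabla\varphi_{w(t),b}$ of the cells are bounded independently of $R$ and $\e$. So, for a constant $B_0$ independent of $R$ and $\e$, every particle other than a pivot is within $B_0$ of $c'(t)$. Also, the sum of the positions of the four pivots is within $B_0$ of $4c'(t)$, because the terms $\pm w_k\mathbf e_2/(8\e)$ coming from \eqref{eq:lever} cancel. From $\sum_ix_i(t)=0$ and $\sum_j\zeta_j=0$ we obtain $N|c'(t)|\le N_0B_0$.

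As $R\to\infty$, we have $c'(t)\to0$, $\alpha(t)\to1$ and $\tau(p(t))\to t$, uniformly in $t$. Number the pivots last. Among the first $N-4$ particles, $R$ converge uniformly to each $\zeta_j(t)$, and the other $N_0-4$ stay bounded. Their empirical measure therefore converges to $\frac1m\sum_j\delta_{\zeta_j(t)}$ in $W_2$, uniformly in $t$. \qed

\subsection{Proof of Theorem \ref{th:dense}-(ii)}
Approximate $\sigma$ at the nodes of a fine partition by finitely supported measures, and interpolate by convex combinations. Since $d_{BL}$ is induced by a norm, the resulting curve $\sigma'$ is uniformly close to $\sigma$. It is supported in a fixed finite set, so it is continuous for $W_2$. Let $a(t)$ be the mean of $\sigma_t'$. For $0<\kappa<1$, the curve
\[
 \sigma''_t=(1-\kappa)\sigma'_t+\kappa\,\delta_{-(1-\kappa)a(t)/\kappa}
\]
is continuous for $W_2$, has mean zero, and satisfies $d_{BL}(\sigma''_t,\sigma'_t)\le2\kappa$. Apply (i) to $\sigma''$, with $\kappa$ small and $N$ large. We have $d_{BL}\le W_2$, and restoring the four discarded particles changes the measure by at most $8/N$ in $d_{BL}$. \qed

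\subsection{Sharpness}\label{ssec:sharp}

\begin{remark}[The dimension]
For sticky particles on the line, the distance between two neighbors is concave in time until it vanishes, and it is zero afterwards. Its quotient by $t$ is therefore nonincreasing. So the quantile functions $X_t$ of $\mu_t$ satisfy
\[
 X_{t_1}(w')-X_{t_1}(w)\le\frac{t_1}{t_0}\big(X_{t_0}(w')-X_{t_0}(w)\big),\qquad 0<w<w'<1 .
\]
This passes to narrow limits for almost all $w,w'$. A limit curve that is a Dirac mass at time $t_0$ is thus a Dirac mass at time $t_1$, and Theorem \ref{th:dense} fails for $H=\R$.
\end{remark}

\begin{remark}[The topology]
For any system, the function
\[
 e(t)=\frac12\int_H|x|^2\,{\rm d}\mu_t=\frac12\dist(y+tv,\K^\circ)^2
\]
is convex, with $e'(t)=\la v,x(t)\ra$; here we use again the mass-weighted product. Projections are firmly nonexpansive, so
\[
 W_2^2(\mu_t,\mu_{t'})\le\|x(t')-x(t)\|^2\le(t'-t)\big(e'(t')-e'(t)\big).
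\]
If $e(t_0),e(t_1)\le B$, then $|e'|\le B/\delta$ on $[t_0+\delta,t_1-\delta]$. On that interval $W_2^2(\mu_t,\mu_{t'})\le(2B/\delta)|t'-t|$.

Since $W_2$ is narrowly lower semicontinuous, every pointwise narrow limit of barycentric curves with bounded second moments is locally $\frac12$-H\"older for $W_2$ on $(t_0,t_1)$. Now take $\sigma_t=\frac12(\delta_{r(t)\mathbf e_1}+\delta_{-r(t)\mathbf e_1})$, with $r$ positive and continuous but not locally $\frac12$-H\"older. This curve can only be approximated with unbounded second moments. In particular, it cannot be approximated in $W_2$ without discarding particles.
\end{remark}

\end{document}
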